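# A limit law for the mini-max spanning forest problem on randomly weighted complete graphs

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the mini-max spanning forest problem on the complete graph with $n$ nodes, where the edge weights are independent and uniform on $[0,n]$ and a fixed number $r\ge2$ of roots is chosen independently of the weights. Let $M$ be the weight of the minimum spanning tree. We prove that, with probability tending to one, the optimal value is $(M-r+1)/r$ up to an error of $n^{-1/3}(\ln n)^{O(1)}$, and we give a polynomial time algorithm with this accuracy. We then show that the gap between the optimum and the spanning tree bound of Yamada, Takahashi and Kataoka converges in distribution. The limit is explicit, and for two roots its mean is $1/2$.

**Keywords:** Spanning forest; Mini-max problem; Probabilistic analysis; Random graph

## 1. Introduction

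Suppose that $r$ power plants are to share a supply network, and that a design has been found in which they carry similar lengths of wire. A natural way to judge the design is to take the cheapest network, balanced or not, and divide its length by $r$. If the two figures differ, we would like to know whether the fault lies with the design or with the standard of comparison.

The underlying problem is the *mini-max spanning forest problem* (MMSFP) of Yamada, Takahashi and Kataoka [15]. Let $G=(V,E)$ be a graph with edge weights $w(e)$, and let $U=\{u_1,\dots,u_r\}$ be a set of *roots*. A *$U$-rooted spanning forest* $F$ consists of disjoint trees $T_1,\dots,T_r$ that cover $V$, with $u_i\in T_i$. Its *value* is $w(F):=\max_i w(T_i)$, and $F^*$ denotes a forest of least value. The least total weight of a $U$-rooted spanning forest is found by Prim's method after identifying the roots. Dividing it by $r$ gives the *spanning tree bound* $\underline w^0\le w(F^*)$.

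In [15] the problem is shown to be $\mathcal{NP}$-hard, and a heuristic for $r=2$ is compared with $\underline w^0$ on random Euclidean instances. The observed error usually decreases with the size of the graph, and is correlated with the ratio of the average edge weight to the weight of the minimum spanning tree. Such a comparison adds the error of the bound to that of the heuristic. We ask how large the error of the bound itself is, and what determines it.

We answer this in the standard model with independent weights. Throughout, $G$ is the complete graph on $n$ nodes, the weights are independent and uniform on $[0,n]$, the number $r\ge2$ is fixed, and the roots are chosen independently of the weights. This scaling makes a typical tree edge of order one. We write *whp* for "with probability tending to one", and $M$ for the weight of the minimum spanning tree $T$.

Frieze [11] proved that $M/n\to\zeta(3)$ in probability. Logan, Molloy and Prałat [13] showed that Prim's forest with few roots has one tree containing almost all nodes; see also Addario-Berry and Barrett [1]. Angel, Flaxman and Wilson [7] cut and rejoined $T$ to bound its depth at cost $o(n)$. Their method suggests that $w(F^*)\sim M/r$, but an error of $o(n)$ is far larger than the gap we seek. For worst-case approximation of the problem without roots, see [9,14]. We know of no earlier probabilistic analysis of the optimum of MMSFP.

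We prove that whp

$$w(F^*)=\frac{M-(r-1)}{r}+O\big(n^{-1/3}(\ln n)^{600}\big).\tag{1}$$

Thus a fair forest saves $r-1$ edges of weight about 1, the weight at which a giant component appears. The upper bound comes from a polynomial time algorithm whose relative error is whp $n^{-4/3}(\ln n)^{O(1)}$. The lower bound holds for all forests of $r$ trees, so (1) is also true without roots. In contrast, $\underline w^0$ depends on the weights near the roots. Its relative error is of order $1/n$, and we find its limit law.

## 2. Structure of the minimum spanning tree

Put
$$L:=\ln n,\qquad \delta:=n^{-1/3}L^{100},\qquad \varepsilon(t):=\min\{t-1,1\}.$$
Inequalities are asserted for large $n$, and no attempt is made to reduce the powers of $L$. By symmetry we may take the roots to be a uniformly random $r$-tuple of distinct nodes.

For a subgraph $H$, let $H_t$ have the same nodes as $H$ and those edges of $H$ whose weight is at most $t$. Then $G_t$ is the random graph with edge probability $t/n$, and we regard $t$ as time. We use the following known facts.

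- **(F1)** Whp $G_{2L}$ is connected, and every component of $G_{1/2}$ has at most $L^2$ nodes. Whp $G_{L/4}$ has $(1+o(1))n^{3/4}$ isolated nodes and at most $Ln^{3/4}$ nodes outside its largest component [8].
- **(F2)** For fixed $t$, the fraction of nodes in the largest component of $G_t$ tends in probability to $\theta(t)$, the largest solution of $\theta=1-e^{-t\theta}$ [8].
- **(F3)** Let $Z_1,\dots,Z_r$ be the $r$ largest components of $G_1$, called *seeds*. Then $n^{-2/3}|Z_r|$ converges in distribution to a strictly positive limit [4].
- **(F4)** $M/n\to\zeta(3)>1$ in probability [11].

The *core* $\Gamma$ is the largest component of $G_{1+\delta}$. For $t\ge1+\delta$, let $\Gamma_t$ be the component of $G_t$ that contains $\Gamma$. Each time $\Gamma_t$ grows, it absorbs another component through an edge of $T$. Borrowing terms from invasion percolation, we call this component a *pond* and the edge its *outlet*.

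Let $P_1,\dots,P_m$ be the ponds and $\tau_1<\dots<\tau_m$ their times of absorption, which are the weights of their outlets. Put $V_k:=\Gamma\cup P_1\cup\dots\cup P_k$ and $g_k:=|V_k|$. Let $y_k\in V_{k-1}$ be the end of the $k$th outlet outside $P_k$.

We divide time by the numbers $\eta_j:=\delta L^{3j}$ $(0\le j\le J)$, where $J$ is largest with $\eta_J\le1$. For $j\ge1$, *window $j$* consists of the ponds with $1+\eta_{j-1}<\tau_k\le1+\eta_j$. Put $\lambda_j:=L^{-28}\eta_j^{-2}$. The use of geometrically spaced times to study $T$ follows [3].

**Lemma 1.** *Whp the following hold.*

(i) *For $1+\delta\le t\le2L$, we have $|\Gamma_t|\ge\varepsilon(t)n/20$, and all other components of $G_t$ have at most $L^2\varepsilon(t)^{-2}$ nodes. The seeds lie in $\Gamma$.*

(ii) *$|\Gamma_{1+\eta}|\le L^2\eta n$ for all $\eta\in[\delta,1]$.*

(iii) *For each $j$, the ponds with $\tau_k\le1+\eta_j$ and $|P_k|\le\lambda_j$ contain at most $L^{-10}\eta_jn$ nodes in all.*

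**Proof.** Let $C_t(v)$ be the component of $v$ in $G_t$.

(i) Breadth-first search gives [6, Chapter 11]
$$\Pr(|C_t(v)|=k)\le\Pr\big(\mathrm{Bin}(n-1,\,1-(1-t/n)^k)=k-1\big).$$
Let $t\ge1+\delta/3$, $\varepsilon=\varepsilon(t)$ and $k\le\varepsilon n/10$. The binomial mean is at least $k(1-1/n)(1+\varepsilon)(1-\varepsilon/10)\ge k(1+\varepsilon/2)$. By Chernoff's bound the probability is at most $e^{-\varepsilon^2k/12}$.

Sum this over all $v$, all $k\in[L^2\varepsilon^{-2}/2,\ \varepsilon n/10]$, and all multiples $t$ of $n^{-5}$ in $[1+\delta/3,3L]$. The sum tends to zero. Whp no two weights lie between the same consecutive multiples of $n^{-5}$. Hence whp, at every time in $[1+\delta/2,2L]$, each component is either *small*, with fewer than $L^2\varepsilon^{-2}$ nodes, or *large*, with more than $\varepsilon n/20$ nodes.

The two thresholds vary continuously, and the second exceeds twice the first. Therefore a large component stays large, and no large component arises from small ones. Given $G_{1+\delta/2}$, two of its large components are still separate at time $1+\delta$ with probability at most $\exp(-\delta^3n/3200)$. So whp there is exactly one large component from time $1+\delta$ on. By (F3), whp no seed fits in a small component.

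(ii) We use the standard estimate
$$\Pr(|C_t(v)|\ge k)\le12(\eta+k^{-1/2})\qquad(t\le1+\eta,\ 0<\eta\le1).\tag{2}$$
To verify it, dominate $|C_t(v)|$ by the total size $N$ of a branching process with offspring law $\mathrm{Bin}(n,(1+\eta)/n)$. Put $q:=1-\mathbb E(1-1/k)^N$ and $x:=(1+\eta)q\le2$. Then $1-q=(1-1/k)(1-x/n)^n$, and $(1-x/n)^n\ge1-x+x^2/7$. Hence $q^2\le7(\eta q+1/k)$, so $q\le7\eta+\sqrt{7/k}$. Since $(1-e^{-1})\Pr(N\ge k)\le q$, we obtain (2).

By (2), the expected number of nodes of $G_{1+\eta}$ in components of size at least $\eta^{-2}$ is at most $24\eta n$. By (i) and Markov's inequality, whp $|\Gamma_{1+\eta}|\le L^2\eta n/2$ for all the $O(L)$ powers $\eta$ of $1/2$ in $[\delta,1]$. Monotonicity gives (ii).

(iii) Write $\eta=\eta_j$, and stop the count if $|\Gamma_t|$ exceeds $L^2\eta n$. An absent edge appears at rate $1/(n-t)\le2/n$, so a component with $k$ nodes is absorbed at rate at most $2kL^2\eta$. By (2), for $t\le1+\eta$,
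$$\mathbb E\big[\,|C_t(v)|\,;\ |C_t(v)|\le\lambda_j\big]\le12\big(\eta\lambda_j+2\sqrt{\lambda_j}\big)\le36\sqrt{\lambda_j}.$$
The expected count is therefore at most $\eta\cdot2L^2\eta\cdot36n\sqrt{\lambda_j}=72L^{-12}\eta n$. Now use Markov's inequality, (ii), and $J=O(L)$. ∎

Let $\mathcal F$ denote the information consisting of $\Gamma$, the pairs $(P_k,\tau_k)$, and all weights inside $\Gamma$ and inside the individual ponds. The events in (F1), (F4) and Lemma 1 are determined by $\mathcal F$, and we assume them whenever we condition on $\mathcal F$.

The only constraint that $\mathcal F$ places on the remaining edges is that, for each $k$, the lightest edge between $P_k$ and $V_{k-1}$ has weight $\tau_k$. For any other edge $e$ between these two sets, call $w(e)-\tau_k$ its *surplus*; this is the excess studied in [5]. Given $\mathcal F$, we therefore have the following.

- The nodes $y_k$ are independent, and $y_k$ is uniform on $V_{k-1}$.
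- Given also the outlets, the surpluses are independent, and those belonging to $P_k$ are uniform on $(0,n-\tau_k)$. In particular, a surplus is at most $x\le1$ with probability between $x/n$ and $2x/n$.

For $S\subseteq V_k$, let $S^+$ be the set of nodes whose nearest node of $V_k$ along $T$ lies in $S$. The growth of $S^+$ is a Pólya urn. The next lemma is a quantitative form of the spreading of mass used in [1,2].

**Lemma 2.** *Condition on $\mathcal F$ and on all weights inside $V_k$. Let $S\subseteq V_k$, and suppose that every pond after $P_k$ has at most $s$ nodes. Then $\mathbb E|S^+|=n|S|/g_k$, and for $x>0$,*
$$\Pr\Big(\big|\,|S^+|g_k/n-|S|\,\big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{3s(|S|+x)}\Big).$$

**Proof.** For $h\ge k$ put $Y_h:=|S^+\cap V_h|/g_h$. Then
$$Y_h-Y_{h-1}=\frac{|P_h|}{g_h}(\xi_h-Y_{h-1}),$$
where $\xi_h$ is the indicator of $y_h\in S^+$ and has conditional mean $Y_{h-1}$. So $Y_h$ is a martingale, which gives the expectation.

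Stop it when $|Y_h-Y_k|\ge x/g_k$. Its increments are at most $a:=s/g_k$ in absolute value. Since
$$\sum_{h>k}\frac{|P_h|^2}{g_h^2}\le s\sum_{h>k}\Big(\frac1{g_{h-1}}-\frac1{g_h}\Big)\le\frac{s}{g_k},$$
the conditional variances sum to at most $v:=s(|S|+x)/g_k^2$. Freedman's inequality [10] bounds the probability of a deviation $d$ by $2\exp(-d^2/(2v+2ad/3))$. Take $d=x/g_k$. ∎

Let $D_k:=P_k^+$, where $P_k$ is regarded as a subset of $V_k$. This is the part of $T$ cut off from the core by the $k$th outlet. Apply Lemma 2 with $s=L^2\varepsilon(\tau_k)^{-2}$ and $x=L^2s$. The failure probability is at most $2e^{-L^2/6}$, so whp
$$|D_k|\le L^5\varepsilon(\tau_k)^{-3}\qquad\text{for all }k.\tag{3}$$

If $y_k\in\Gamma$, we call $D_k$ a *branch* with *head* $P_k$, and say that it *hangs* from $y_k$. The branches partition $V\setminus\Gamma$. The *load* of a branch is its weight in $T$, including the outlet.

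By (F1), a branch with $d$ nodes has at least $d/L^2$ edges heavier than $1/2$, counting the outlet. Its load therefore lies between $d/(2L^2)$ and $2Ld$. By (3), a branch whose head is absorbed after time $1+\eta_j$ has load at most
$$\beta_j:=2L^6\eta_j^{-3}.$$

## 3. A balancing algorithm

We *move* a branch by deleting its outlet and inserting another edge from its head to the core. The total weight then increases by the surplus of the new edge. This operation is a variant of the edge switching of [15].

We prepare three supplies of cheap moves, for coarse, intermediate and fine adjustment. To keep them apart, choose in each seed $Z_i$ disjoint *blocks* $Z_{i1},\dots,Z_{ir}$ of $z:=\lceil n^{2/3}/L\rceil$ nodes each, by a rule that depends only on $G_1$. This is possible whp by (F3).

A branch is *free* if its head lies in window 1 or 2 and has more than $\lambda_2$ nodes, and the branch hangs from a node outside all blocks.

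**Lemma 3.** *Whp the following hold.*

(i) *There are at most $L^{348}$ free branches. For every $i$, the head of each has an edge to $Z_{ii}$ of surplus at most $L^{243}n^{-1/3}$.*

(ii) *All but $n/L^3$ nodes lie in free branches, and the roots lie in $r$ different free branches.*

**Proof.** (i) The number of free branches is at most $|\Gamma_{1+\eta_2}|/\lambda_2\le L^{30}\eta_2^3n=L^{348}$. Given $\mathcal F$ and the outlets, a particular edge of the required kind is missing with probability at most $\exp(-\lambda_2zL^{243}n^{-4/3})\le e^{-L^2}$.

(ii) We bound the expected number of other nodes, given $\mathcal F$, by Lemmas 1 and 2.

- The core and the branches hanging from blocks contribute at most $g_0+nr^2z/g_0=O(nL^{-101})$.
- Heads in windows 1 and 2 with at most $\lambda_2$ nodes contribute at most $(n/g_0)L^{-10}\eta_2n\le20nL^{-4}$.
- Later heads contribute
$$\sum_{\tau_k>1+\eta_2}\frac{g_0}{g_{k-1}}\cdot\frac{n|P_k|}{g_k}\le\frac{ng_0}{|\Gamma_{1+\eta_2}|}\le20nL^{-4}.$$

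Markov's inequality gives the first assertion. The second follows because the roots are uniformly random and, by (3), each branch has at most $nL^{-295}$ nodes. ∎

**Lemma 4.** *Whp, for every window $j$ and all $i\ne i'$, there is a family $\mathcal B_j(i,i')$ of $\lceil L^{80}\rceil$ branches with total load at least $L^{18}\beta_j$. Each member hangs from $Z_{ii'}$, and its head lies in window $j$ and has an edge to $Z_{i'}$ of surplus at most $\delta$.*

**Proof.** By Lemma 1, the ponds in window $j$ with more than $\lambda_j$ nodes contain at least
$$\big(1/20-L^{-1}-L^{-10}\big)\eta_jn\ge\eta_jn/30$$
nodes. Say that such a pond $P_k$ *qualifies* if $y_k\in Z_{ii'}$ and it has the required edge to $Z_{i'}$. Given $\mathcal F$, ponds qualify independently. Since $|P_k|z\delta/n\le L^2z/(\delta n)\le1$, the probability for $P_k$ is at least
$$\frac{z}{L^2\eta_jn}\cdot\frac{|P_k|z\delta}{2n}.$$
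The expected number that qualify is thus at least $z^2\delta/(60L^2n)\ge L^{96}/60$. By Chernoff's bound, at least $\lceil L^{80}\rceil$ qualify except with probability $O(e^{-L^2})$.

Take the first $\lceil L^{80}\rceil$ as heads, and let $S$ be their union. Then $|S|\ge L^{52}\eta_j^{-2}$, and $S$ is determined by $\mathcal F$ and the weights inside $V_k=\Gamma_{1+\eta_j}$. Apply Lemma 2 with $s=L^2\eta_j^{-2}$ and $x=|S|/2$. Except with probability $O(e^{-L^2})$,
$$|S^+|\ge\frac{n|S|}{2g_k}\ge\frac12L^{50}\eta_j^{-3}.$$
The set $S^+$ lies in the chosen branches, so their load is at least $L^{48}\eta_j^{-3}/4\ge L^{18}\beta_j$. There are only $O(L)$ triples $(j,i,i')$. ∎

For the fine adjustment we use single nodes. Put $t_1:=L/4$ and $R_i:=Z_{ii}^+\cap\Gamma_{t_1}$, where $Z_{ii}$ is regarded as a subset of $V_0=\Gamma$. Let
$$I_p:=(t_1+p\delta,\ t_1+(p+1)\delta],\qquad 0\le p\le\lceil1/\delta\rceil.$$
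A leaf of $T$ has *type* $(i,i',p)$ if it has exactly two edges of weight at most $t_1+2$, both with weight in $I_p$, the lighter going to $R_i$ and the other to $R_{i'}$. The lighter one is its edge in $T$. We move such a leaf by exchanging the two edges, which costs at most $\delta$.

**Lemma 5.** *Whp there are at least $n^{1/13}$ leaves of each type $(i,i',p)$ with $i\ne i'$.*

**Proof.** Lemma 2 with $k=0$, $s=L^2\delta^{-2}$ and $x=z/2$ gives whp $|Z_{ii}^+|\ge nz/(2g_0)\ge nL^{-103}/2$. By (F1), whp $|R_i|\ge nL^{-104}$. The sets $R_i$ are determined by $G_{t_1}$ and its weights.

Let $A$ be the set of isolated nodes of $G_{t_1}$ that have no edge of weight at most $2L$ to a node outside $\Gamma_{t_1}$. Given $G_{t_1}$, an isolated node has such an edge with probability $O(L^2n^{-1/4})$. Hence whp $|A|\ge n^{3/4}/2$. As all edges of $T$ weigh at most $2L$, every node of $A$ is a leaf of $T$.

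Now condition on $G_{t_1}$ with its weights, and on all weights with both ends outside $\Gamma_{t_1}$. The weights between $A$ and $\Gamma_{t_1}$ are independent and uniform on $(t_1,n]$. So the nodes of $A$ have a given type independently, each with probability at least
$$|R_i|\,|R_{i'}|\,\frac{\delta^2}{2n^2}\Big(1-\frac2{n-t_1}\Big)^n\ge L^{-9}n^{-2/3}.$$
The expected number is at least $n^{1/12}L^{-9}/2$. Chernoff's bound and a union bound over the types finish the proof. ∎

In the algorithm, the *load* of a tree is its weight when every inserted edge is counted at the weight of the edge it replaced. The sum $W$ of the loads is thus fixed after Step 1. Let $\Delta_i$ be the current load of $T_i$ minus $W/r$.

**Balancing algorithm**

*Step 1.* Compute $T$. While some tree contains two seeds, delete an edge of weight greater than 1 from the path between them. Let $T_i$ be the resulting tree that contains $Z_i$.

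*Step 2.* Detach all free branches. Attach the one containing $u_i$ to $T_i$, for each $i$. Attach the others one by one, each to a tree of least load. Use the edges of Lemma 3.

*Step 3.* For $i=1,\dots,r-1$, and for $j=1,\dots,J$ in this order, do one of the following. If $\Delta_i>0$, move members of $\mathcal B_j(i,r)$ to $T_r$ until $\Delta_i\le0$. If instead $\Delta_i<0$, move members of $\mathcal B_j(r,i)$ to $T_i$ until $\Delta_i\ge0$.

*Step 4.* Let $N:=\lceil2L^{24}\rceil$. For $i=1,\dots,r-1$, choose $p,p'$ with $|(p-p')\delta-\Delta_i/N|\le\delta$. Move $N$ leaves of type $(i,r,p)$ to $T_r$, and $N$ leaves of type $(r,i,p')$ to $T_i$.

All these objects can be found from the weights in polynomial time. If a step cannot be carried out, the algorithm returns Prim's forest. Let $F^\dagger$ denote its output.

**Theorem 1.** *Whp $F^\dagger$ is a $U$-rooted spanning forest with*
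$$w(F^\dagger)\le\frac{M-(r-1)}r+L^{600}n^{-1/3}.$$

**Proof.** Each seed spans a subtree of $T$ with edges of weight at most 1, and a path between two seeds contains a heavier edge. So Step 1 deletes exactly $r-1$ edges, all inside the core, and $W\le M-(r-1)$.

The free branches hang outside the blocks. The members of $\mathcal B_j(i,i')$ hang from $Z_{ii'}$ with $i\ne i'$. The set $R_i$ and the leaves of type $(i,i',p)$ lie in $Z_{ii}^+$. Hence the parts that we move are pairwise disjoint, and the core and the sets $R_i$ never move. Every move therefore has the stated source and destination, and the final forest is $U$-rooted.

In Step 2, just after the roots are placed, every load is at most $2n/L^2+\beta_0=o(n)$. This is less than $W/r$ by (F4). So the tree with the greatest load at the end of Step 2 received a further branch, and it had the least load just before it received the last one. Thus $|\Delta_i|\le\beta_0$ for all $i$.

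In Step 3, fix $i<r$; the moves made for other indices do not change $\Delta_i$. We claim that $|\Delta_i|\le L^{18}\beta_j$ before window $j$ is used. For $j=1$ this follows from $\beta_0=L^9\beta_1$. If it holds for $j$, then the family in Lemma 4 has enough load to reach the stopping condition. Each member has load at most $\beta_{j-1}$, so afterwards $|\Delta_i|\le\beta_{j-1}=L^{18}\beta_{j+1}$. This proves the claim. At the end, $|\Delta_i|\le\beta_{J-1}\le N$, because $\eta_{J-1}>L^{-6}$.

Consequently $p$ and $p'$ exist in Step 4. Each of the $N$ pairs of leaves transfers a net load within $2\delta$ of $\Delta_i/N$. We end with $|\Delta_i|\le2N\delta$ for $i<r$, and hence $|\Delta_r|\le2rN\delta$.

Finally, the weight of a tree exceeds its load by at most the total cost of all moves. This cost is at most $L^{348}\cdot L^{243}n^{-1/3}+O(L^{81}\delta)$, and the theorem follows. ∎

## 4. A matching lower bound

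A forest might try to save more than $r-1$ by keeping one of its trees away from the giant component until a late time. We show that a large tree gains nothing in this way.

For a tree $S$ in $G$ and $t\ge1+\delta$, let $\nu_S(t)$ be the number of components of $S_t$ contained in $\Gamma_t$.

**Lemma 6.** *Whp every tree $S$ in $G$ with at least $n/L^2$ nodes satisfies*
$$\int_{1+\delta}^\infty(\nu_S(t)-1)\,dt\ge0.$$

**Proof.** We first count edges of small surplus. Let $\eta\in[\delta,1]$ be a power of $1/2$. Let $a(\eta,x)$ be the number of non-outlet edges that join two different ponds, have surplus at most $x$, and, if $\eta<1$, have both ends in $\Gamma_{1+\eta}$. By Lemma 1(ii), its conditional expectation is at most $L^4\eta^2nx$ for $x\le1$. Markov's inequality for $O(L^2)$ pairs of powers of $1/2$, together with monotonicity in $x$, gives whp
$$a(\eta,x)\le2L^7\eta^2nx\qquad\text{for all such }\eta\text{ and all }x\in[1/n,1].\tag{4}$$
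The rest of the proof is deterministic.

Suppose that the integral is negative. Then $S$ avoids the core. Let $P_*$ be the earliest pond that it meets, absorbed at time $1+\rho$, where $\delta<\rho\le2L$. Since $\nu_S(t)=0$ before this time,
$$\int_{1+\rho}^\infty(\nu_S(t)-1)\,dt<\rho.$$

Contract the nodes of $S$ in each pond to a single node. Let $S'$ be a minimum spanning tree of the resulting multigraph, rooted at $P_*$. For a node $P\ne P_*$ of $S'$, let $f(P)$ be the edge to its parent in $S'$, and let $\tau(P)$ be its time of absorption. An edge between two ponds weighs at least the time of the later one, so $w(f(P))\ge\tau(P)$.

Contraction does not increase the number of components. Hence, for $t\ge1+\rho$, the number $\nu_S(t)-1$ is at least the number of $P\ne P_*$ with $\tau(P)\le t<w(f(P))$. Integrating, we get
$$\sum_{P\ne P_*}\big(w(f(P))-\tau(P)\big)<\rho.\tag{5}$$
All terms are nonnegative. In particular, the non-outlet edges of $S'$ have total surplus less than $\rho$.

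Delete these edges, and call the remaining components *pieces*. A piece is connected by outlets, so it lies in the set $D_k$ of its earliest pond. By (3), the piece containing $P_*$ accounts for at most $nL^{-295}$ nodes of $S$.

Consider any other piece. Let $P$ be its pond nearest to $P_*$ in $S'$, let $f=f(P)$, and let $P^\circ$ be its earliest pond. Each edge on the path from $P$ to $P^\circ$ is the outlet of the pond $P'$ that it leaves, and equals $f(P'')$ for the pond $P''$ that it enters. It contributes $\tau(P')-\tau(P'')$ to (5). Adding these terms to that of $P$ gives $w(f)-\tau(P^\circ)<\rho$. Since $\tau(P^\circ)-1\ge\rho$, it follows that
$$w(f)-1<2(\tau(P^\circ)-1).$$
Assign $f$ to the *class* $\eta$, a power of $1/2$, for which $\eta/2<\varepsilon(w(f))\le\eta$. Then $\eta\ge\min\{\rho,1\}$ and $\varepsilon(\tau(P^\circ))>\eta/4$. By (3), the piece accounts for at most $64L^5\eta^{-3}$ nodes.

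Put $x:=\sqrt{\rho/n}/\eta$, which lies in $[1/n,1]$. At most $a(\eta,x)$ edges of class $\eta$ have surplus at most $x$. At most $\rho/x$ have greater surplus. By (4), the class has at most $3L^7\eta\sqrt{\rho n}$ edges. Summing over the classes, we find that $S$ has at most
$$nL^{-295}+256L^{12}\min\{\rho,1\}^{-2}\sqrt{\rho n}$$
nodes. The second term is at most $256nL^{-138}$ if $\rho\le1$, and at most $L^{13}\sqrt n$ otherwise. This contradicts the assumption that $S$ has at least $n/L^2$ nodes. ∎

This leads to the lower bound.

**Theorem 2.** *Whp every spanning forest $F$ of $r$ trees, with or without prescribed roots, satisfies*
$$w(F)\ge\frac{M-(r-1)(1+\delta)}r.$$

**Proof.** We may assume that $w(F)\le M/r$. Let $c(H)$ be the number of components of $H$. The usual integral formula (see, e.g., [12]) gives $M=\int_0^\infty(c(G_t)-1)\,dt$ and $\sum_iw(T_i)=\int_0^\infty(c(F_t)-r)\,dt$. Thus
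$$\sum_iw(T_i)-M=\int_0^\infty\big(c(F_t)-c(G_t)-(r-1)\big)\,dt.\tag{6}$$

The integrand is always at least $-(r-1)$. For $t\ge2L$ it equals the number of edges of $F$ heavier than $t$. The left side of (6) is at most zero, so no edge of $F$ weighs more than $2rL$.

The left side is also at least $-2(r-1)L$, so each tree weighs at least $M/r-2(r-1)L$. By (F4), each tree therefore has at least $n/L^2$ nodes, and Lemma 6 applies to it.

For $t\ge1+\delta$, every component of $G_t$ contains a component of $F_t$, and $\Gamma_t$ contains $\sum_i\nu_{T_i}(t)$ of them. So the integrand in (6) is at least $\sum_i(\nu_{T_i}(t)-1)$. By Lemma 6, these times contribute a nonnegative amount. Hence $\sum_iw(T_i)\ge M-(r-1)(1+\delta)$. ∎

## 5. Evaluation of errors

Theorems 1 and 2 prove (1). They also show that whp
$$0\le w(F^\dagger)-w(F^*)\le2L^{600}n^{-1/3}.$$
By (F4), the relative error of the algorithm is whp $O(L^{600}n^{-4/3})$.

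We now turn to the spanning tree bound. Let $X_1,\dots,X_r$ be independent random variables with distribution function $\theta$. Equivalently, $X_i=-\ln(1-Y_i)/Y_i$, where the $Y_i$ are independent and uniform on $(0,1)$. Note that $X_i>1$.

**Theorem 3.** *As $n\to\infty$, the gap $w(F^*)-\underline w^0$ converges in distribution to*
$$\Lambda_r:=\frac1r\Big(\sum_{i=1}^r(X_i-1)-\min_{1\le i\le r}(X_i-1)\Big).$$
*Moreover,*
$$\mathbb E\Lambda_r=\sum_{k=1}^{r-1}\frac1{k^2}-\frac{r-1}r,$$
*and $n(w(F^*)-\underline w^0)/\underline w^0$ converges in distribution to $r\Lambda_r/\zeta(3)$.*

**Proof.** Let $\kappa(t)$ be the number of components of $G_t$ that contain a root. Identifying the roots reduces the number of components by $\kappa(t)-1$. The integral formula therefore gives
$$M-r\underline w^0=\int_0^\infty(\kappa(t)-1)\,dt.$$

By Lemma 3, whp the roots lie in different ponds. Let $\sigma_i$ be the time at which the pond of $u_i$ is absorbed. Two roots can share a component only by both belonging to $\Gamma_t$. So $\kappa(t)-1$ equals $r-1$ for $t<\min_i\sigma_i$, and afterwards it equals the number of $i$ with $\sigma_i>t$. Hence
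$$M-r\underline w^0=\sum_i\sigma_i-\min_i\sigma_i.\tag{7}$$

For fixed $x_1,\dots,x_r>1$, the independence of the roots from the weights gives
$$\Pr(\sigma_i\le x_i\text{ for all }i)=\mathbb E\prod_i\frac{|\Gamma_{x_i}|}n+o(1).$$
By Lemma 1(i) and (F2), this tends to $\prod_i\theta(x_i)$. So $(\sigma_1,\dots,\sigma_r)$ converges in distribution to $(X_1,\dots,X_r)$. Together with (1) and (7), this proves the first assertion. The last one then follows from (F4).

The function $-\ln(1-y)/y$ is increasing, so
$$\mathbb E\min_iX_i=\int_0^1r(1-y)^{r-1}\,\frac{-\ln(1-y)}y\,dy=r\sum_{k\ge r}\frac1{k^2}.$$
The case $r=1$ of this formula gives $\mathbb EX_i=\sum_{k\ge1}k^{-2}$, and the value of $\mathbb E\Lambda_r$ follows. ∎

## 6. An illustrative example

Take $r=2$, the case treated by the heuristic of [15]. By (1) and (7), whp
$$w(F^*)=\frac{M-1}2+o(1),\qquad \underline w^0=\frac{M-\max\{\sigma_1,\sigma_2\}}2.$$
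Prim's forest omits the outlet of the pond of the later root. This saves $\max\{\sigma_1,\sigma_2\}$, but by (3) it leaves that root with only $o(n)$ nodes. An optimal forest saves only $1+o(1)$. The limiting gap has the distribution function
$$\Pr(\Lambda_2\le x)=\theta(1+2x)^2.$$
Its mean is $1/2$, its median is about $0.37$, and its 90th percentile is about $1.07$.

The *average relative weight* of [15] is the average edge weight divided by $M$. In our model it tends in probability to $1/(2\zeta(3))$, about 42 percent, while the relative gap is of order $1/n$. Here, then, the error of the bound does not follow the average relative weight. It is determined by how long after the critical time the roots join the giant component.

## 7. Concluding remarks

For complete graphs with independent uniform weights and a fixed number of roots, we have determined the optimum of MMSFP to within $n^{-1/3}(\ln n)^{O(1)}$, given a polynomial time algorithm with this accuracy, and found the limit law of the error of the spanning tree bound. The large powers of $\ln n$ make the algorithm of theoretical interest only. The exponent $1/3$ is that of the critical window of the random graph, but we have not proved it to be best possible.

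Our proofs use the independence of the weights, and do not cover the Euclidean instances of [15]. For random points in the plane we conjecture a formula like (1) with error $o(1)$, where the points have unit density and each saved edge has the critical length of continuum percolation.
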